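# Convergence and Collapse of Physics-Informed Lyapunov Functions: A Sharp Threshold for Zubov's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed Lyapunov functions are trained by minimizing the mean-square residual of Zubov's equation. We ask whether global minimizers of this loss approach the solution as a smoothness penalty is removed. In dimension $n$, we prove that they do whenever the solution belongs to $H^{n/2}$, and that this exponent cannot be lowered. For a class of domains of attraction with smooth repelling boundary, we identify a critical value of the gain in Zubov's equation: minimizers converge above it and, without simulation data, fail to converge below it. When the boundary is a planar limit cycle, the critical gain is a ratio of two averages over the cycle, and below it the minimizers collapse to the constant 1. Simulation data restore accuracy in this planar case. In dimension three and higher, the collapse can survive every fixed data set. For the reversed Van der Pol equation with stiffness $\mu$, the critical gain lies between $\mu/10$ and $\mu/6$, which places two standard benchmarks on opposite sides of the threshold.

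## 1 Introduction

Zubov's equation [17] describes the domain of attraction of an equilibrium as the set where one function $W$ is less than 1. Liu, Meng, Fitzsimmons and Zhou [11] approximate $W$ by a physics-informed neural network and then verify its sublevel sets. Their equation contains a freely chosen nonlinearity, which leads for instance to $W=\tanh(\alpha V)$, where $V$ is a converse Lyapunov function. Every $\alpha>0$ describes the same domain, so this choice appears to be a matter of scaling. We show that it can decide whether minimizing the loss finds $W$ at all.

Existing guarantees leave this question open. The convergence result [11, Proposition 4] assumes uniformly small residuals and a common modulus of continuity. The bounds in [10] assume a pointwise relative bound on the residual. The results of [13] cover mean-square losses, provided that the approximations stay in a compact set, for example under a fixed Lipschitz bound. Doumèche, Biau and Boyer [4] prove consistency of Sobolev-regularized training for linear equations whose solution lies in the penalized space. We adopt their penalty, but $W$ need not lie in that space, because it can be singular at the boundary of the domain of attraction. Large gains are known to make $W$ Lipschitz [2, 7]. We shall see that Lipschitz continuity is neither necessary nor sufficient for convergence.

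The difficulty is that the constant 1 also solves the equation. Without simulation data, it is excluded only by the condition $W(0)=0$. At resolution $r$, a minimizer can either smooth the true solution near the boundary of the domain of attraction, or equal 1 outside a narrow well at the origin. The well costs about $r^n$, and it may be the cheaper option. Attraction to trivial solutions has been reported as a training failure [9], and a smooth kernel was observed in [6] to miss a singular Koopman eigenfunction normalized at an equilibrium. Similar spikes occur in semi-supervised learning [14]. The failure proved here concerns global minimizers, with exact integration, in a class able to approximate $W$ arbitrarily well.

To our knowledge, no threshold for the convergence of this method has been identified before. We first bound the uniform error by the mean-square loss (Proposition 1) and deduce a convergence theorem with an optimal regularity exponent (Theorem 1). Our main result, Theorem 2, determines the critical gain. Section 4 treats simulation data, and Section 5 works out two examples. Proofs are in the appendices.

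**Notation:** $B_h(x)$ is the open ball of radius $h$ about $x$, and $B_h=B_h(0)$; $D^j$ denotes derivatives of order $j$; a dot denotes differentiation along solutions; $H^\sigma$ is the $L^2$-Sobolev space; $c,C$ are positive constants that may change from line to line; $u\asymp w$ means $cu\le w\le Cu$.

## 2 Problem Formulation

Consider
$$\dot x=f(x),\qquad x\in\mathbb R^n,\quad n\ge2,\tag{1}$$
with flow $\phi_t$. Let $\mathcal D$ be the domain of attraction of the origin.

**Assumption 1.** The functions $f$, $\omega:\mathbb R^n\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R$ are $C^\infty$. Moreover, $f(0)=0$, the matrix $A=Df(0)$ is Hurwitz, $\omega$ is positive definite, and $\psi>0$ on $[0,1]$. The training domain $\Omega$ is bounded, open and convex, and contains $\bar{\mathcal D}$.

Changing $f$ away from $\bar\Omega$, we may suppose that the flow is complete. Put $G(u)=(1-u)\psi(u)$, and let $\beta'=G(\beta)$ with $\beta(0)=0$. On $\mathcal D$ define
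$$V(x)=\int_0^\infty\omega(\phi_t(x))\,dt,\qquad W=\beta(V),$$
and set $W=1$ elsewhere. Then $W$ is continuous, $V\to\infty$ at $\partial\mathcal D$ [11, Propositions 1 and 3], and $V\in C^\infty(\mathcal D)$ [5, Chapter 2]. Along solutions, $W$ satisfies Zubov's equation $R[W]=0$, where
$$R[v]=Dv\cdot f+\omega\,G(v).$$

We call $a=\psi(1)$ the *gain*. Thus $a=\alpha$ for $W=1-e^{-\alpha V}$, and $a=2\alpha$ for $W=\tanh(\alpha V)$. Since $G'(1)=-a$,
$$1-W\asymp Y:=e^{-aV}\quad\text{on }\mathcal D,\qquad \dot Y=a\omega Y.$$

We study the loss of [11, Section 4], with integrals in place of collocation averages:
$$L(v)=\int_\Omega R[v]^2+\lambda_b\Big(v(0)^2+\int_{\partial\Omega}(v-1)^2\Big)+\frac{\lambda_d}{N}\sum_{i=1}^N\big(v(z_i)-W(z_i)\big)^2 .$$
Here $\lambda_b,\lambda_d>0$, and the last term is omitted if $N=0$. The data points lie in a fixed compact set $Z\subset\bar\Omega\setminus(\partial\mathcal D\cup\{0\})$.

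Fix an integer $m>n/2+1$, and define
$$J_r(v)=L(v)+r^{2m}\|v\|_{H^m(\Omega)}^2 .\tag{2}$$
The number $r>0$ is the length scale that the penalty resolves. Unless stated otherwise, the data may depend on $r$. We minimize over
$$\mathcal H=\{v\in H^m(\Omega):|v|\le M\}\subset C^1(\bar\Omega),$$
where $1<M<\infty$. When $\psi$ is constant, $M=\infty$ is also allowed.

**Definition 1.** Functions $v_r\in\mathcal H$, $0<r\le1$, are *near-minimizers* if $J_r(v_r)\le\Lambda\inf_{\mathcal H}J_r$ for some $\Lambda\ge1$ independent of $r$.

The question is whether $v_r\to W$ as $r\to0$. All results below hold for every family of near-minimizers, and all estimates are for sufficiently small $r$. Constants may depend on the fixed objects above and on a given compact set $K$, but not on $r$, $v$ or the data points.

**Remark 1.** The trace inequality gives $J_r\ge cr^{2m}>0$. Tanh networks are dense in $H^m(\Omega)$ [4, Proposition 2.3], and they can approximate $(1-\varepsilon)v$ within $\mathcal H$ for any $v\in\mathcal H$. Hence, for every $\Lambda>1$, there are near-minimizers that are tanh networks.

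**Remark 2.** Near-minimizers also arise without an explicit penalty. Let $\psi$ be constant and $M=\infty$, and fix the data. Let $v^t$ be the gradient flow of the convex function $L$, started at zero, for a Hilbert norm equivalent to that of $H^m$. This is kernel gradient descent. Convexity gives $\frac{d}{dt}\frac12\|v^t-u\|^2\le L(u)-L(v^t)$ for every $u$. Since $L(v^t)$ is nonincreasing,
$$L(v^t)+\frac{\|v^t-u\|^2}{2t}\le L(u)+\frac{\|u\|^2}{2t}.$$
By the triangle inequality, the $v^t$ are near-minimizers with $r^{2m}=1/(2t)$. Our results therefore also describe the limit of long training.

## 3 Convergence and Collapse

### 3.1 Error estimate

The first two results show that $r^n$ is the level of loss that separates $W$ from the constant 1.

**Proposition 1.** *Let Assumption 1 hold. For every compact $K\subset\mathcal D$ and every $v\in\mathcal H$,*
$$\sup_K|v-W|\le C\big(r^{-n/2}J_r(v)^{1/2}+r^2\big).$$

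**Proposition 2.** *Let Assumption 1 hold. There is a function $v\in\mathcal H$ that equals 1 outside a set of measure $C(r^n+Nr^{n-1})$ and satisfies*
$$J_r(v)\le C(r^n+Nr^{n-1}).$$

**Theorem 1.** *Let Assumption 1 hold, and suppose that $W\in H^\sigma(\Omega)$ with $n/2\le\sigma<m$. Then, with or without data,*
$$\sup_K|v_r-W|=o(r^{\sigma-n/2})+O(r^2)$$
*for every compact $K\subset\mathcal D$. In particular, $W\in H^{n/2}(\Omega)$ implies locally uniform convergence on $\mathcal D$.*

These results are proved in Appendix A. They need no hypothesis on the dynamics near $\partial\mathcal D$. Example 1 will show that the convergence statement fails for every exponent below $n/2$.

### 3.2 The critical gain

To locate the threshold exactly, we assume that the boundary is smooth and repelling.

**Assumption 2.** There are $d\in C^\infty(\mathbb R^n)$ and $d_0>0$ with $\mathcal D=\{d>0\}$ and $\partial\mathcal D=\{d=0\}$. The collar $\mathcal C=\{|d|\le d_0\}$ is a compact subset of $\Omega\setminus\{0\}$ on which $Dd\ne0$. In addition:

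(i) $Dd\cdot f=kd$ on $\mathcal C$, for a smooth function $k>0$.

(ii) Along every solution segment in $\mathcal C$ starting at $x$,
$$\|D\phi_t(x)\|\le C\exp\int_0^tk,\qquad \det D\phi_t(x)\ge ce^{ct}.$$

(iii) Every solution starting in $\bar\Omega\setminus\bar{\mathcal D}$ leaves $\bar\Omega$.

Condition (ii) says that volume expands near the boundary and that no direction expands faster than the normal one. Write $\Sigma=\{d=d_0\}$, a compact hypersurface inside $\mathcal D$. Define the *critical gain*
$$a^*=\inf\Big\{b>0:\ \int_{\mathcal D}\frac{e^{-2bV(x)}}{\operatorname{dist}(x,\partial\mathcal D)^n}\,dx<\infty\Big\}.\tag{3}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then $0<a^*<\infty$, and:*

1. *(**convergence**) If $a>a^*$, there is $\varepsilon>0$ such that, with or without data, $\sup_K|v_r-W|\le Cr^\varepsilon$ for every compact $K\subset\mathcal D$.*

2. *(**failure**) If $a<a^*$ and $N=0$, then $\limsup_{r\to0}\max_\Sigma v_r\ge1$. In particular, $v_r$ does not converge locally uniformly to $W$ on $\mathcal D$.*

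3. *(**collapse**) Let $p>0$ be such that every solution segment in $\mathcal C\cap\mathcal D$ satisfies*
$$\int_0^t(2a\omega+\operatorname{div}f)\le p\int_0^tk+C.\tag{4}$$
*Then, for every compact $K\subset\bar\Omega\setminus(\partial\mathcal D\cup\{0\})$,*
$$\int_K\min(|1-v_r|,1)^2\le C\big(r^{n-p}+Nr^{n-1-p}\big).\tag{5}$$
*If the right-hand side tends to zero, then $v_r\to1$ in measure on $\Omega$.*

The proof is in Appendix B.

**Remark 3.** The number $a^*$ depends only on $f$ and $\omega$. It does not depend on the order of the penalty or the weights in the loss, and $\psi$ enters the criterion only through $\psi(1)$. Under collapse, the volume of $\{v_r\le\gamma\}$ tends to zero for each fixed $\gamma<1$, although $J_r(v_r)\to0$.

For a limit cycle, failure and collapse begin at the same gain. Let $\langle\cdot\rangle$ denote the time average over the cycle.

**Corollary 1.** *Let $n=2$ and let Assumption 1 hold. Suppose that $\partial\mathcal D$ is a periodic orbit with $\langle\operatorname{div}f\rangle>0$ and that condition (iii) holds. Then Assumption 2 holds, and*
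$$a^*=\frac{\langle\operatorname{div}f\rangle}{2\langle\omega\rangle},\qquad Y\asymp d^{\,s}\ \text{ on }\mathcal D,\quad\text{where } s=\frac{a}{2a^*}.$$
*If $a>a^*$, then $v_r\to W$ locally uniformly on $\mathcal D$. If $a<a^*$ and $N=0$, then $v_r\to1$ in measure on $\Omega$.*

The proof is in Appendix C.

## 4 The Role of Data

The data term is optional in [11]. Below the critical gain, its effect depends on the dimension.

If (4) holds with $p<n-1$, then (5) shows that the collapse persists whenever
$$N=o\big(r^{-(n-1-p)}\big),$$
wherever the points are placed in $Z$. Each data point can be fitted inside a thin tube around its orbit, at a cost of order $r^{n-1}$.

For a planar limit cycle the exponent is $p=2s+1>1$, so these tubes cost more than the true solution. A fixed data set then controls the error.

**Theorem 3.** *In the setting of Corollary 1, let $a\le a^*$. Fix a data set, and let $\ell$ be the length of the longest open arc of $\Sigma$ that meets no orbit through a data point. There is $\ell_0>0$, independent of the data, such that $\ell\le\ell_0$ implies*
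$$\limsup_{r\to0}\ \sup_K|v_r-W|\le C\ell^{\,s}$$
*for every compact $K\subset\mathcal D\setminus\{0\}$.*

The proof is in Appendix D. Thus $N$ evenly spread orbits give a limiting error $O(N^{-s})$. The networks trained on Zubov's equation in [11] all concern planar systems or planar subsystems, and the Van der Pol code in [12] uses 3000 simulated points. Success with data in the plane need not carry over to higher dimensions, as the next example shows.

## 5 Examples

**Example 1 (radial system).** Consider the $n$-dimensional version of [11, Example 4]:
$$\dot x=-(1-|x|^2)x,\qquad\omega=|x|^2.$$
With $d=1-|x|^2$, we have
$$V=-\tfrac12\log d,\qquad k=2|x|^2,\qquad Df=2xx^T-dI,\qquad \operatorname{div}f=k-nd.$$
The integral of $|d|$ along solution segments in a thin collar is uniformly bounded. Hence Assumption 2 holds, and (4) holds with $p=a+1$. Formula (3) gives
$$a^*=n-1.$$

Near-minimizers converge if $a>n-1$, and they collapse without data if $a<n-1$. If $a<n-2$, they collapse for every fixed data set, and even for $N=o(r^{-(n-2-a)})$.

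For $\psi\equiv a$, the function $1-W=(1-|x|^2)_+^{a/2}$ lies in $H^\sigma$ for all $\sigma<(a+1)/2$. Taking $a$ just below $n-1$ shows that the exponent in Theorem 1 is optimal. For $n=10$ and $a=8.5$, the solution is $C^4$ on $\mathbb R^{10}$, and training without data still collapses.

**Example 2 (Van der Pol equation).** Consider
$$\dot x_1=-x_2,\qquad \dot x_2=x_1-\mu(1-x_1^2)x_2,\qquad\omega=|x|^2,$$
with $\psi$ and $\Omega$ as in Assumption 1.

**Proposition 3.** *For every $\mu>0$, Corollary 1 applies to this system, and*
$$\mu/10<a^*\le\mu/6.$$

The proof, in Appendix E, uses no numerical computation.

Take $W=\tanh(0.1\,V)$, the scaling chosen in [8] for $\mu=1$, so that $a=0.2$. The benchmarks in [11] have $\mu=1$ and $\mu=3$.

- For $\mu=1$, near-minimizers converge without data. Here $0.6\le s<1$, so $W$ is not Lipschitz and cannot be a limit of functions with a common Lipschitz bound.
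- For $\mu=3$, near-minimizers without data collapse to 1. Convergence is restored by taking $W=\tanh(\alpha V)$ with $\alpha>1/4$.

## 6 Conclusions

Versions of Zubov's equation that describe the same domain of attraction can lead to mean-square losses whose minimizers have different limits. Convergence holds whenever $W\in H^{n/2}$. Under Assumption 2, and without data, it is governed by the critical gain (3), which grows linearly with dimension in Example 1 and with stiffness in Example 2.

The case $a=a^*$ without data remains open. So does the exact threshold for boundaries containing volume-contracting saddles, which Assumption 2 excludes. Our results concern increasing resolution under a Sobolev penalty or kernel gradient descent. They make no claim about a network of fixed size trained for a fixed time, and they do not affect the soundness of formal verification.

## Appendix A. Proofs of Propositions 1 and 2 and Theorem 1

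We use two standard estimates. The first is the Bramble–Hilbert lemma with the Sobolev inequality [1, Chapter 4]. For $u\in H^m(B)$, where $B$ is a ball of radius $h\le1$, there is a polynomial $P$ of degree less than $m$ with
$$\begin{aligned}\|D^j(u-P)\|_{L^2(B)}&\le Ch^{m-j}\|D^mu\|_{L^2(B)},\qquad 0\le j\le m,\\ \sup_B\big(|u-P|+h|D(u-P)|\big)&\le Ch^{m-n/2}\|D^mu\|_{L^2(B)}.\end{aligned}\tag{A.1}$$
The second is Moser's composition estimate [16, Chapter 13], which gives
$$\|\omega G(v)\|_{H^m(\Omega)}\le C(1+\|v\|_{H^m(\Omega)}),\qquad v\in\mathcal H.\tag{A.2}$$
If $\psi$ is constant, then $G$ is affine and (A.2) needs no bound on $|v|$.

Fix $\eta\in C_c^\infty(B_1)$ with integral 1 and vanishing moments of orders $1,\dots,m-1$. Set
$$S_hu(x)=\int\eta(y)u(x+hy)\,dy,\qquad T_hu=D(S_hu)\cdot f-S_h(Du\cdot f).$$
The following is a higher-order form of the Friedrichs commutator estimate; compare [3].

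**Lemma 1.** *For $B=B_h(x)$ with $x\in\bar\Omega$ and $h\le1$,*
$$|T_hu(x)|\le Ch^{-n/2}\|u\|_{L^2(B)},$$
$$|S_hu(x)-u(x)|+|T_hu(x)|\le Ch^{m-n/2}\|u\|_{H^m(B)}.$$

**Proof.** Integration by parts gives
$$T_hu(x)=\int u(x+hy)\operatorname{div}_y\Big[\eta(y)\frac{f(x+hy)-f(x)}h\Big]dy.$$
The kernel is bounded, which proves the first estimate.

For the second, take $P$ from (A.1). Since $S_hP=P$, the terms $S_hu-u$ and $T_h(u-P)$ satisfy the required bound. The smooth function $F(y)=DP(y)\cdot(f(x)-f(y))$ vanishes at $x$, so Taylor's theorem gives
$$|T_hP(x)|=|S_hF(x)-F(x)|\le Ch^m\|P\|_{C^{m-1}(B)}.$$
Finally, equivalence of norms on polynomials and (A.1) give
$$\sup_B|D^jP|\le Ch^{-n/2}\|D^jP\|_{L^2(B)}\le Ch^{-n/2}\|u\|_{H^m(B)}.\qquad\blacksquare$$

For $v\in\mathcal H$, let $\nu$ be the measure on $\Omega$ with density
$$R[v]^2+r^{2m}\sum_{j=0}^m\big(|D^jv|^2+|D^j(\omega G(v))|^2\big),$$
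and put $e_h(x)=h^{-n/2}\nu(B_h(x))^{1/2}$. By (A.2) and $J_r\ge cr^{2m}$, we have $\nu(\Omega)\le CJ_r(v)$. Apply Lemma 1 to the identity
$$R[S_hv]=S_hR[v]+T_hv+(1-S_h)(\omega G(v))+\omega\big(G(S_hv)-G(v)\big).$$
For $h\le r$, this yields on $\bar{\mathcal D}$
$$|R[S_hv]|\le Ce_h,\qquad |S_hv-v|\le C(h/r)^me_h.\tag{A.3}$$

**Proof of Proposition 1.** Put $E=r^{-n/2}J_r(v)^{1/2}$, so that $e_r\le CE$. We may take $K$ to be a sublevel set of $V$, which is forward invariant.

*Near the origin.* Let $\tilde v(y)=v(ry)$. By (A.1), there is a polynomial $P$ of degree less than $m$ with $\|\tilde v-P\|_{C^1(B_2)}\le CE$. On $B_2$ we have $f(ry)/r=Ay+O(r)$, $\omega(ry)=O(r^2)$ and $|G(\tilde v)|\le C(1+|\tilde v|)$. The residual term and the term $v(0)^2$ in the loss therefore give
$$|P(0)|+\|DP\cdot Ay\|_{L^2(B_2)}\le C\big(E+r\|P\|_{C^1(B_2)}+r^2\big).$$
The left-hand side is a norm on polynomials of degree less than $m$, because a polynomial constant along $\dot y=Ay$ equals $P(0)$. For small $r$ we can absorb the middle term, and obtain $|v|\le C(E+r^2)$ on $B_{2r}$. Since $W=O(|x|^2)$,
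$$|v-W|+|S_rv-W|\le C(E+r^2)\quad\text{on }\bar B_r.$$

*Along an orbit.* Let $x\in K\setminus\bar B_r$ and $\gamma(t)=\phi_t(x)$. Let $\tau$ be the first time at which $|\gamma|=r$. By (A.3), the error $w=S_rv-W$ satisfies $|\dot w|\le C\omega|w|+Ce_r$. Since $\int_0^\tau\omega(\gamma)\le V(x)\le C$, Gronwall's inequality gives
$$|w(x)|\le C\Big(E+r^2+\int_0^\tau e_r(\gamma)\,dt\Big).\tag{A.4}$$

Exponential stability gives $r\le Ce^{-c(\tau-t)}|\gamma(t)|$, so $\int_0^\tau|\gamma|^{-1}dt\le C/r$.

The function $Q(y)=\int_0^\infty|\phi_t(y)|\,dt$ is Lipschitz on $K$ [11, Proposition 2(2)], and $\dot Q=-|\gamma|$. Comparing its values at the first and last visits of $\gamma|_{[0,\tau]}$ to a closed ball of radius $r$, we find
$$\int_0^\tau\mathbf 1_{\{|\gamma(t)-y|\le r\}}|\gamma(t)|\,dt\le Cr\quad\text{for every }y.$$
By Fubini's theorem, $\int_0^\tau e_r(\gamma)^2|\gamma|\,dt\le CrE^2$. The Cauchy–Schwarz inequality now gives $\int_0^\tau e_r(\gamma)\,dt\le CE$. Together with (A.4) and $|S_rv-v|\le CE$, this proves the estimate. ∎

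**Proof of Proposition 2.** Let $\chi_0(x)=\vartheta(x/r)$, where $\vartheta\in C_c^\infty(B_1;[0,1])$ and $\vartheta(0)=1$. Since $|f(x)|\le C|x|$, we have $|D\chi_0\cdot f|\le C$.

Cover $Z\cap\mathcal D$ by finitely many fixed flow boxes, each relatively compact in a larger flow box that is relatively compact in $\mathcal D\setminus\{0\}$. In the $j$th larger box, use coordinates $(t,\xi)$ with $f=\partial_t$, and put $\chi_j=\vartheta_j(t)g_j(\xi)$. Here $\vartheta_j$ is a fixed cutoff equal to 1 on the smaller box. To define $g_j$, take the $\xi$-coordinates of the data points in the smaller box, and mollify the indicator of their $2r$-neighborhood with a nonnegative kernel of radius $r$.

The function $\chi=1-\prod_{j\ge0}(1-\chi_j)$ takes values in $[0,1]$. It equals 1 at the origin and at every data point in $\mathcal D$, and
$$|D\chi\cdot f|\le C,\qquad |D^j\chi|\le Cr^{-j},\qquad|\operatorname{supp}\chi|\le C(r^n+Nr^{n-1}).$$
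Take $v=1-\chi(1-W)$. Its boundary and data errors vanish, and its residual is bounded and supported in $\operatorname{supp}\chi$. Also, $r^{2m}\|v\|_{H^m}^2\le C(r^{2m}+|\operatorname{supp}\chi|)$. ∎

**Proof of Theorem 1.** Let $v=S_rW$. It converges uniformly to $W$, so $v\in\mathcal H$ for small $r$. The function $1-W$ lies in $H^\sigma(\mathbb R^n)$, and
$$|\hat\eta(\xi)-1|+|\xi|^m|\hat\eta(\xi)|\le C\min(1,|\xi|^m).$$
Plancherel's theorem and dominated convergence give
$$\|v-W\|_{L^2}+r^m(1+\|v\|_{H^m(\Omega)})=o(r^\sigma).$$

The quotients $(W\circ\phi_t-W)/t$ converge locally uniformly to $-\omega G(W)$. Hence $R[W]=0$ in distributions, and
$$R[v]=T_r(W-v)+T_rv+(1-S_r)(\omega G(v))+S_r\big(\omega G(v)-\omega G(W)\big).$$
Squaring and integrating the bounds of Lemma 1, and using (A.2), we obtain $\|R[v]\|_{L^2}=o(r^\sigma)$.

Moreover, $v=1$ on $\partial\Omega$, and $v-W=O(r^m)$ on $Z\cup\{0\}$, near which $W$ is smooth. Thus $\inf J_r=o(r^{2\sigma})$, and Proposition 1 applies. ∎

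## Appendix B. Proof of Theorem 2

For $x\in\mathcal C\cap\mathcal D$, let $T(x)$ be the time at which its orbit meets $\Sigma$, and let $\pi(x)$ be the meeting point. By (i), $T\asymp\log(d_0/d)$. Therefore
$$c\log(1/d)-C\le V\le C\log(1/d)+C\quad\text{on }\mathcal C\cap\mathcal D.\tag{B.1}$$
Since $d\asymp\operatorname{dist}(\cdot,\partial\mathcal D)$ on $\mathcal D$ and $n\ge2$, this gives $0<a^*<\infty$.

The next lemma bounds the cost of smoothing $W$. The one after it bounds the cost of any function that stays away from 1 on $\Sigma$.

**Lemma 2.** $\displaystyle\inf_{\mathcal H}J_r\le C\int_{\mathcal D}Y^2\min(1,r/d)^{2m}.$

**Proof.** Fix $x\in\mathcal C\cap\mathcal D$. For $t\le T(x)$, put $g_t=d(\phi_t(x))/d(x)=\exp\int_0^tk$. We claim that $|D^j\phi_t(x)|\le Cg_t^j$ for $1\le j\le m$.

The case $j=1$ is (ii). For $j\ge2$, the derivative $D^j\phi_t$ solves the variational equation with zero initial value and a forcing term which, by induction, is $O(g_t^j)$. Variation of constants and $k\ge c$ give
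$$|D^j\phi_t(x)|\le C\int_0^t\frac{g_t}{g_\tau}\,g_\tau^j\,d\tau\le Cg_t^j.$$

Now differentiate $V(y)=\int_0^T\omega(\phi_t(y))\,dt+V(\phi_T(y))$ at $y=x$, keeping $T=T(x)$ fixed. Since $g_T=d_0/d(x)$, we obtain $|D^jV|\le Cd^{-j}$ for $1\le j\le m$. Each derivative of $\beta$ of positive order is $O(1-\beta)$. Hence
$$|D^j(1-W)|\le CYd^{-j}\quad\text{on }\mathcal D,\qquad0\le j\le m.\tag{B.2}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Take $v=1-\chi(d/r)(1-W)$. Its boundary and data errors vanish. Its residual is supported in $\{r\le d\le2r\}$, where it is $O(Y)$ by (i). The penalty is bounded using (B.2). ∎

Choose $\delta\in(0,1)$ such that $\psi>0$ on $[1-\delta,1+\delta]$.

**Lemma 3.** *For $v\in\mathcal H$, put $\zeta=\min(|1-v|,\delta)$. Then*
$$\int_{\Omega\setminus\bar{\mathcal D}}\zeta^2+\int_{\{0<d\le r\}}Y^2\,(\zeta\circ\pi)^2\le CJ_r(v).$$

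**Proof.** Write $R=R[v]$ and $u=1-v$, so that $\dot u=\omega\psi(v)u-R$. For a suitable constant $b>0$, almost everywhere along each solution in $\Omega$,
$$-|R|\le\dot\zeta\le a\omega(1+b\zeta)\zeta+|R|.\tag{B.3}$$

*Outside $\mathcal D$.* For $x\in O=\Omega\setminus\bar{\mathcal D}$, let $\tau(x)$ be the first hitting time of $\partial\Omega$, and let $\zeta_{\rm e}(x)=\zeta(\phi_{\tau(x)}(x))$. By (B.3),
$$\zeta(x)\le\zeta_{\rm e}(x)+\int_0^{\tau(x)}|R(\phi_t(x))|\,dt.$$
A solution that leaves the collar cannot re-enter it. By (iii) and compactness, it then reaches $\partial\Omega$ in a uniformly bounded time. Thus $\det D\phi_t(x)\ge ce^{ct}$ for all $t\le\tau(x)$. A change of variables and Minkowski's inequality give
$$\Big\|\int_0^{\tau}|R\circ\phi_t|\,dt\Big\|_{L^2(O)}\le C\int_0^\infty e^{-ct/2}\,dt\ \|R\|_{L^2(\Omega)}.\tag{B.4}$$

Since $\zeta_{\rm e}$ is constant along these segments, the same change of variables gives, for integers $j\ge0$,
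$$\int_{\{j<\tau\le j+1\}}\zeta_{\rm e}^2\le Ce^{-cj}\int_{\{\tau\le1\}}\zeta_{\rm e}^2\le Ce^{-cj}\int_{\partial\Omega}\zeta^2.$$
The last step is the area formula for the Lipschitz map $(t,y)\mapsto\phi_{-t}(y)$ on $[0,1]\times\partial\Omega$. Summing over $j$ and using (B.4), we obtain $\int_O\zeta^2\le CJ_r(v)$.

*Across $\partial\mathcal D$.* Cover $\{0<d\le r\}$ by balls $B$ of radius $Cr$, centered on $\partial\mathcal D$ and with bounded overlap. Each contains a ball $B'\subset O$ of radius $cr$.

Let $P$ approximate $u$ on $B$ as in (A.1). By equivalence of norms on polynomials, $\sup_{B'}|P|\ge c\sup_B|P|$ and $r\sup_B|DP|\le C\sup_B|P|$. Hence $|P|\ge c\sup_B|P|$ on a subset of $B'$ of measure at least $c|B|$. It follows that
$$\int_B\min(|P|,\delta)^2\le C\int_{B'}\min(|P|,\delta)^2.$$
Truncation is 1-Lipschitz, so
$$\int_B\zeta^2\le C\int_{B'}\zeta^2+Cr^{2m}\int_B|D^mv|^2.$$
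Summing over the balls gives $\int_{\{0<d\le r\}}\zeta^2\le CJ_r(v)$.

*Inside $\mathcal D$.* Put $\tilde\zeta=\zeta/(1+b\zeta)$, so that $\tilde\zeta\asymp\zeta$. By (B.3), $\frac d{dt}\tilde\zeta\le a\omega\tilde\zeta+|R|$. Hence $\frac d{dt}(\tilde\zeta/Y)\le|R|/Y$. Since $Y\le1$ increases along solutions,
$$Y(x)\,\zeta(\phi_t(x))\le C\Big(\zeta(x)+\int_0^t|R(\phi_{t'}(x))|\,dt'\Big),\qquad x\in\mathcal D,\ t\ge0.\tag{B.5}$$
Set $t=T(x)$ and take $L^2$ norms over $\{0<d\le r\}$. The first term was bounded in the previous step. The second is bounded as in (B.4), using (ii). ∎

**Proof of Theorem 2.** (1) Choose $a^*<a'<a$. By (B.1), $Y^2\le Ce^{-2a'V}d^{2\varepsilon}$ for some $\varepsilon\in(0,1]$. Also, $\min(1,r/d)^{2m}\le(r/d)^{n+2\varepsilon}$. Lemma 2 and (3) give $\inf J_r\le Cr^{n+2\varepsilon}$. Apply Proposition 1.

(2) Suppose the conclusion fails. Then $\min(|1-v_r|,\delta)\ge c$ on $\Sigma$ for all small $r$. Lemma 3 and Proposition 2 give
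$$\int_{\{0<d\le r\}}e^{-2aV}\le CJ_r(v_r)\le Cr^n.$$
For any $a'>a$, (B.1) then yields
$$\int_{\{r/2<d\le r\}}e^{-2a'V}d^{-n}\le Cr^{c(a'-a)}.$$
Summing over dyadic $r$ shows that $a^*\le a'$. Hence $a^*\le a$, a contradiction.

(3) Decreasing $d_0$ preserves all the hypotheses, so we may assume that $K\cap\mathcal D\subset\{d\ge d_0\}$. Use coordinates $x=\phi_{-t}(\xi)$, with $\xi\in\Sigma$ and $t\ge0$, on $\mathcal C\cap\mathcal D$. Liouville's formula and (4) give
$$Y^2\,dx\asymp\exp\Big(-\int_0^t(2a\omega+\operatorname{div}f)\Big)dt\,d\xi\ \ge\ c\,d(x)^p\,dt\,d\xi,$$
where the integral is along the segment from $x$ to $\xi$. Each orbit spends time at least $c$ in $\{r/2\le d\le r\}$. Lemma 3, applied to $v_r$, therefore gives
$$\int_\Sigma\zeta^2\le Cr^{-p}J_r(v_r).$$

Along the backward orbit of a point of $K\cap\mathcal D$, the function $V$ increases at a rate bounded below. Every such point is therefore reached from $\Sigma$ in a uniformly bounded time. Applying (B.5) from $\Sigma$ and integrating in flow coordinates gives
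$$\int_{K\cap\mathcal D}\zeta^2\le C\Big(\int_\Sigma\zeta^2+J_r(v_r)\Big).$$
Lemma 3 covers the rest of $K$, and Proposition 2 now yields (5). Convergence in measure follows because $\partial\mathcal D\cup\{0\}$ is a closed null set. ∎

## Appendix C. Proof of Corollary 1

Write $\Gamma=\partial\mathcal D$ and $\lambda=\langle\operatorname{div}f\rangle$. For any smooth $F$, there is a smooth compactly supported function $g_F$ such that $F=\langle F\rangle+Dg_F\cdot f$ on $\Gamma$.

Let $d_1$ be a smooth defining function for $\mathcal D$ that is the signed distance near $\Gamma$ and is constant far away. Invariance of $\Gamma$ gives $Dd_1\cdot f=k_1d_1$ with $k_1$ smooth. On $\Gamma$ we have $\operatorname{div}f-k_1=\frac d{dt}\log|f|$, so $\langle k_1\rangle=\lambda$. Then $d=e^{-g_{k_1}}d_1$ has $k=\lambda$ on $\Gamma$, and (i) holds in a thin collar.

In this collar, $F=\langle F\rangle+Dg_F\cdot f+O(|d|)$, and $\int|d|\,dt\le C$ along solution segments. Consequently,
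$$\int_0^tF=\langle F\rangle t+O(1).\tag{C.1}$$
In particular, $\det D\phi_t\asymp e^{\lambda t}\asymp\exp\int_0^tk$.

In the frame $(f,f^\perp)$, the matrix $D\phi_t$ is triangular. One diagonal entry is 1, and the other is comparable to $e^{\lambda t}$. By the variational equation, the derivative of the off-diagonal entry is bounded by a constant times the second diagonal entry. Thus $\|D\phi_t\|\le Ce^{\lambda t}$, which proves (ii).

Applying (C.1) to $\omega$ and $k$ gives
$$V=\frac{\langle\omega\rangle}{\lambda}\log(1/d)+O(1).$$
The integral in (3) is therefore finite exactly when $2b\langle\omega\rangle/\lambda>1$. This gives the formulas for $a^*$ and $Y$. By (C.1), condition (4) holds with $p=2s+1$, and $p<2$ when $a<a^*$. Apply items (1) and (3) of Theorem 2. ∎

## Appendix D. Proof of Theorem 3

Write $v=v_r$. Since $s\le1/2$, Lemma 2 gives $J_r(v)\le Cr^{2s+1}$. Choose $c_0>0$ so that
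$$X=\{x\in\bar{\mathcal D}:W(x)\ge c_0\}$$
contains $K$, $Z\cap\mathcal D$ and $\mathcal C\cap\bar{\mathcal D}$. This set is compact and backward invariant, and it contains no equilibrium.

*Step 1: smoothing error.* A solution segment $\gamma:[0,1]\to X$ spends time at most $Ch$ in any ball of radius $h$. By Fubini's theorem,
$$\int_0^1e_h(\gamma)^2\,dt\le Cr^{2s+1}/h,\qquad h\le r.\tag{D.1}$$
Put $g=(S_hv-S_{h/2}v)\circ\gamma$. Then $\dot g=R[S_hv]-R[S_{h/2}v]+O(|g|)$. By (A.3) and (D.1),
$$\|g\|_\infty^2\le C\|g\|_{L^2}\|g\|_{H^1}\le C(h/r)^{m-1}r^{2s}.$$
Summing the square roots over $h=2^{-j}r$ gives
$$|v-S_rv|\le Cr^s\quad\text{on }X.\tag{D.2}$$

*Step 2: transport of the relative error.* Let $\theta=(S_rv-W)/Y$. While $|\theta|\le1$, we have $G'=-a+O(Y)$ between $W$ and $S_rv$. Hence
$$|\dot\theta|\le C\omega Y|\theta|+Ce_r/Y.$$
Along any solution, $\int\omega Y\,dt\le1/a$.

Let $\rho>0$ be small, and consider a solution segment in $X\cap\{d\ge\rho/2\}$. On it, $Y\ge c\rho^s$, and $Y$ grows at least exponentially. Summing (D.1) with $h=r$ over unit time intervals gives $\int e_r/Y\,dt\le C(r/\rho)^s$. For any two points $x,x'$ of the segment, Gronwall's inequality and continuation therefore give
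$$|\theta(x')|\le C\big(|\theta(x)|+(r/\rho)^s\big),\tag{D.3}$$
provided that the right-hand side is less than 1.

*Step 3: data orbits near the cycle.* Put $\rho=\kappa r/\ell$. The small constant $\kappa$ is fixed in Step 4, and $\ell_0$ is then chosen so that $r/\rho=\ell/\kappa$ is sufficiently small. Let
$$\mathcal A=\{\rho/2\le d\le2e^{\max k}\rho\}.$$

The data set is fixed and $J_r(v)\to0$. By (D.2), $\theta(z_i)\to0$ for each $z_i\in\mathcal D$. Following these orbits backward, we obtain from (D.3) and (D.2), for small $r$,
$$|v-W|\le Cr^s\quad\text{on the data orbits within }\mathcal A.\tag{D.4}$$

In the coordinates $x=\phi_{-t}(\xi)$, with $\xi$ the arclength on $\Sigma$, (C.1) gives $dx\asymp d(x)\,dt\,d\xi$. So on $\mathcal A$, the derivative of $\xi$ in a unit direction uniformly transverse to $f$ has absolute value comparable to $1/\rho$.

Suppose that $B_r(y)\subset\mathcal A$. Along a straight segment in this ball perpendicular to $f(y)$, the coordinate $\xi$ is monotone. If the segment has length $C\ell\rho=C\kappa r$, it sweeps an arc longer than $\ell$ and so meets a data orbit. Thus the data orbits are $C\kappa r$-dense in $B_r(y)$, with $C$ independent of $\kappa$.

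*Step 4: the remaining orbits.* Let $x\in K$. Its backward orbit spends a unit time interval in $\{\rho\le d\le e^{\max k}\rho\}$. By (D.1), this part of the orbit contains a point $y$ with $e_r(y)\le Cr^s$. Since $r/\rho$ is small, $B_r(y)\subset\mathcal A$. By (A.1) and (B.2), there is a polynomial $P$ of degree less than $m$ with
$$\sup_{B_r(y)}|v-W-P|\le C\big(e_r(y)+r^m\rho^{s-m}\big)\le Cr^s.$$
On this ball, $r\sup|DP|\le C\sup|P|$. Together with (D.4) and the density of the data orbits, this gives
$$\sup|P|\le Cr^s+C\kappa\sup|P|.$$
Fix $\kappa$ with $C\kappa\le1/2$. Then $|v(y)-W(y)|\le Cr^s$, and (D.2) gives $|\theta(y)|\le C(r/\rho)^s$. Applying (D.3) from $y$ to $x$, and then (D.2), we conclude that
$$|v(x)-W(x)|\le C(\ell/\kappa)^s+Cr^s.\qquad\blacksquare$$

## Appendix E. Proof of Proposition 3

Averages over the cycle are unchanged by reversing time, so we work with
$$\dot x=y,\qquad\dot y=\mu(1-x^2)y-x.$$
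By Liénard's theorem [15, Section 3.8], this system has a unique periodic orbit $\Gamma$. It is symmetric about the origin and consists of two graphs $y=\pm y_\pm(x)$ over an interval $[-b,b]$. Here $y_-(x)=y_+(-x)>0$ for $|x|<b$. Put $q=\langle x^2\rangle$.

*Upper bound.* For a polynomial $g$, averaging $\frac d{dt}(g(x)y)$ gives
$$\langle g'(x)y^2\rangle=\langle xg(x)\rangle.$$
Taking $g=x$ yields $\langle y^2\rangle=q$. Averaging $\frac d{dt}(x^2+y^2)$ gives $\langle(1-x^2)y^2\rangle=0$, which shows that $b>1$. Taking $g=x-x^3/3$ then gives $\langle x^4\rangle=3q$. Since $q^2\le\langle x^4\rangle$, we have $q\le3$.

*Lower bound.* The distribution of $|x|$ over one period has density proportional to $w=1/y_++1/y_-$ on $[0,b)$. We claim that $w$ is strictly increasing. We use
$$y_\pm'=\pm\mu(1-x^2)-x/y_\pm.$$

The difference $y_+-y_-$ vanishes at zero and satisfies
$$(y_+-y_-)'=2\mu(1-x^2)+\frac{x(y_+-y_-)}{y_+y_-}.$$
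Hence $y_+\ge y_-$ on $(0,1]$, and there
$$w'=\mu(1-x^2)(y_-^{-2}-y_+^{-2})+x(y_+^{-3}+y_-^{-3})>0.$$

On $(1,b)$ we have $y_+'<0$. Also, $y_-'\to-\infty$ as $x\to b$. At any zero of $y_-'$ in this interval,
$$y_-''=2\mu x-\mu(x^2-1)/x>0.$$
This is impossible at the largest zero, so $y_-'<0$ on $(1,b)$. The claim follows.

Let $\xi=|x|/b$. For $0<t<1$,
$$\int_t^1(5\xi^4-6\xi^2+1)\,d\xi=-t(1-t^2)^2<0,$$
and the integral vanishes for $t=0$. A strictly increasing density on $[0,1)$ is a positive superposition of indicators of intervals $[t,1)$, with positive weight on $t>0$. Therefore
$$5\langle\xi^4\rangle<6\langle\xi^2\rangle-1\le9\langle\xi^2\rangle^2.$$
This says that $15q<9q^2$, so $q>5/3$.

*Conclusion.* For the reversed system of Example 2, $\langle\operatorname{div}f\rangle=\mu(q-1)>0$ and $\langle\omega\rangle=2q$. Thus $\Gamma$ is repelling. The origin is the only equilibrium, and its linearization is Hurwitz. By the Poincaré–Bendixson theorem, solutions inside $\Gamma$ tend to the origin and solutions outside it are unbounded. Hence Corollary 1 applies, and
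$$a^*=\frac{\mu(q-1)}{4q}\in\Big(\frac\mu{10},\frac\mu6\Big].\qquad\blacksquare$$
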